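\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Note on Quantile Stable Mechanisms:\\ A Direct Proof of Which Ones Are Obviously Manipulable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider finite one-to-one matching markets with contracts, in which preferences are strict and only doctors are strategic. Arribillaga and Pepa Risma showed that doctor-proposing deferred acceptance is the only quantile stable mechanism that avoids obvious manipulations in every such market. We give a short proof of both directions from the definitions. The negative direction needs only one doctor and one hospital. The positive direction needs one truncation and one blocking contract, and it does not invoke strategy-proofness, the rural hospitals theorem, or the steps of any algorithm.

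\bigskip
\noindent\emph{JEL classification:} C78, D47.

\bigskip
\noindent\emph{Keywords:} matching with contracts, quantile stable mechanisms, obvious manipulations, truncation.
\end{abstract}

\section{Introduction}

In a matching market with contracts, a doctor and a hospital may be able to work together on several different terms. Such a market can have many stable allocations. The one that doctors like best is found by doctor-proposing deferred acceptance (DA) \citep{gs,hm}. \emph{Quantile stable allocations} lie between this allocation and the one that hospitals like best \citep{ts,chen16}. Fixing a quantile $q\in[0,1]$ gives a mechanism $\phi^q$ \citep{chen21}, and $\phi^0$ is the doctor-proposing DA.

Following \citet{tm}, a misreport is an \emph{obvious manipulation} if it improves a doctor's best or worst possible outcome, as the reports of the other doctors vary. For one-to-one markets with fixed hospital preferences, \citet{note} proved that $\phi^q$ avoids obvious manipulations in every market exactly when $q=0$. For $q>0$ they construct a market with two doctors and two hospitals. For $q=0$ they appeal to the strategy-proofness of DA \citep{df,roth,hm}, which is the deepest ingredient of their proof.

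This note proves the same theorem without that ingredient. Let a doctor truncate her list just above her DA assignment. She then ends up unmatched, and each contract she would have preferred is refused by its hospital in favor of what that hospital now has. If the other doctors insist on these new assignments, no report can get her any of those contracts. This observation settles both the best case and the worst case. For $q>0$ we keep the idea of the original example, but drop its second doctor, its second hospital, and the case distinction they require.

The tools have precedents. Truncation is standard in the study of incentives in matching \citep[see][]{rs,hm}. The closest work is \citet{apr}, who show that the doctor-proposing DA is not obviously manipulable in many-to-one markets with substitutable hospital preferences. From them we borrow two devices: the other doctors accept nothing in the best case, and each accepts only one prescribed assignment in the worst case.\footnote{See Remark 2 and the arguments for Theorems 1 and 2 in the October 2024 arXiv version. \citet{amp} extend the positive result to many-to-many markets with substitutable, unitary preferences. We have not compared our worst-case argument with the proofs for the doctor-proposing DA with contracts in these two papers, so it may overlap with them. No result of either paper is used here.} Here a single truncation supplies the prescribed assignments and serves both cases.

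Section \ref{model} fixes the definitions, and Section \ref{result} contains the proof.

\section{Model}\label{model}

A \textbf{market} consists of finite disjoint sets $D$ of doctors and $H$ of hospitals, a finite set $\mathbf X$ of contracts, and a fixed preference for each hospital. A contract $x$ names one doctor $x_D$ and one hospital $x_H$. The preference $P_i$ of agent $i$ is a strict linear order on the contracts naming $i$ together with $\emptyset$, and $R_i$ is its weak version. A contract ranked above $\emptyset$ is \textbf{acceptable}. Doctors may report any such order. We write $P=(P_d,P_{-d})$ for a profile of their reports.

An \textbf{allocation} is a set $Y\subseteq\mathbf X$ that names each agent at most once. Agent $i$'s assignment $Y_i$ is the contract of $Y$ naming $i$, or $\emptyset$ if there is none. The allocation is \textbf{individually rational} if $Y_i\,R_i\,\emptyset$ for every agent $i$. A contract $x\notin Y$ \textbf{blocks} $Y$ if $x\,P_i\,Y_i$ for both $i=x_D$ and $i=x_H$. An individually rational allocation that no contract blocks is \textbf{stable}. A \textbf{mechanism} $\phi$ associates an allocation $\phi(P)$ with each profile, and $\phi_d(P)$ is $d$'s assignment in it.

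\begin{definition}
Let $q\in[0,1]$. Given $P$, let $k$ be the number of stable allocations, and list each doctor's $k$ stable assignments from best to worst, with repetitions. The \textbf{$q$-quantile stable mechanism} $\phi^q$ gives each doctor the entry in position $\max\{1,\lceil kq\rceil\}$ of her list.
\end{definition}

The definition makes sense because $k\geq1$ \citep{hm} and the selected entries form a stable allocation \citep{chen16}. These facts are needed to state the theorem, and the proof uses no other outside result. For $q=0$ the definition says:
\begin{equation}\label{opt}
\phi^0(P)\text{ is stable at }P,\text{ and }\phi^0_d(P)\,R_d\,Y_d\text{ for all }d\text{ and all }Y\text{ stable at }P.
\end{equation}

The \textbf{option set} $O^\phi(P_d)$ is the set of assignments $\phi_d(P_d,P_{-d})$ obtained as $P_{-d}$ ranges over all reports of the other doctors.

\begin{definition}
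A report $P'_d$ is an \textbf{obvious manipulation} of $\phi$ at $P_d$ if the best element of $O^\phi(P'_d)$ is strictly better than the best element of $O^\phi(P_d)$, or the worst element of $O^\phi(P'_d)$ is strictly better than the worst element of $O^\phi(P_d)$. All comparisons are made with $P_d$.\footnote{One usually also asks that $P'_d$ be profitable against some $P_{-d}$. This is automatic: take a $P_{-d}$ attaining the best outcome of $P'_d$ in the first case, and the worst outcome of $P_d$ in the second.} A mechanism with no obvious manipulation is \textbf{not obviously manipulable (NOM)}.
\end{definition}

\section{Result}\label{result}

When $q>0$, a doctor who faces no competition gains by refusing all terms except her favorite. When $q=0$, truncating her list reveals the competitors who can keep her from doing better.

\begin{theorem}[\citealp{note}]\label{main}
Let $q\in[0,1]$. The mechanism $\phi^q$ is NOM in every market if and only if $q=0$.
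\end{theorem}

\begin{proof}
Let $q>0$ and choose an integer $k>1/q$. Take one doctor, one hospital, and $k$ contracts acceptable to both. The doctor ranks them $x^1,\dots,x^k$, and the hospital ranks them in reverse. The stable allocations are the $k$ singletons, so the truth gives her $x^{\lceil kq\rceil}\neq x^1$. If she reports only $x^1$ as acceptable, the only stable allocation is $\{x^1\}$. With no other doctors, each option set has one element, so this manipulation is obvious.

\medskip
Now let $q=0$. Fix a market, a doctor $d$, her preference $P_d$, and another report $P'_d$. Given $P_{-d}$, put $y=\phi^0_d(P)$ and let $U$ be the set of contracts that $P_d$ ranks strictly above $y$. Since $y\,R_d\,\emptyset$, these are all acceptable. Let $\widehat P_d$ order contracts as $P_d$ does, but with only those in $U$ acceptable, and put $M=\phi^0(\widehat P_d,P_{-d})$.

If $M_d\in U$, the two preferences rank the same contracts above $M_d$. Then $M$ is stable at $P$ as well, and $M_d\,P_d\,y$ contradicts \eqref{opt}. So $d$ is unmatched in $M$. As no contract in $U$ blocks $M$ at $(\widehat P_d,P_{-d})$, we obtain
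\begin{equation}\label{key}
M_d=\emptyset,\qquad\text{and}\qquad M_h\,P_h\,z\quad\text{whenever }z\in U\text{ and }h=z_H.
\end{equation}

\emph{Best case.} Choose $P_{-d}$ so that the other doctors accept nothing. Then $M$ is empty, and by \eqref{key} each contract in $U$ is unacceptable to its hospital. Hence no element of $O^{\phi^0}(P'_d)$ is better than $y$, which belongs to $O^{\phi^0}(P_d)$.

\emph{Worst case.} Choose $P_{-d}$ so that $y$ is the worst element of $O^{\phi^0}(P_d)$. Let $Q_{-d}$ be reports in which each doctor $i\neq d$ accepts only $M_i$ (nothing, if $M_i=\emptyset$), and put $Z=\phi^0(P'_d,Q_{-d})$. Suppose that $z=Z_d\in U$, and let $h=z_H$. By \eqref{key} and the individual rationality of $Z$, we have $M_h\,P_h\,z\,P_h\,\emptyset$. So $M_h$ is a contract, and its doctor is not $d$. That doctor is unmatched in $Z$, because she accepts only $M_h$ and $h$ holds $z$. Thus $M_h$ blocks $Z$, a contradiction. Hence $Z_d$, which belongs to $O^{\phi^0}(P'_d)$, is no better than $y$.

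Neither case improves, so $\phi^0$ is NOM.
\end{proof}

\begin{remark}
As in the original proof, the market of the counterexample depends on $q$. This is unavoidable: in a market with $N$ allocations, $\phi^q=\phi^0$ for all $q\leq 1/N$. The small number of agents is inessential, since adding agents who have no contracts changes nothing.
\end{remark}

\begin{remark}\label{many}
The argument also covers many-to-one markets with substitutable hospital preferences, and so recovers the positive result of \citet{apr}. Let each hospital $h$ strictly rank the sets of its contracts that name no doctor twice, and let $C_h(S)$ be its favorite such subset of $S$. Substitutability means that $x\in C_h(S)$ and $x\in S'\subseteq S$ imply $x\in C_h(S')$. Now $Y_h$ is a set. In the definition of stability, the conditions for $h$ become $C_h(Y_h)=Y_h$ for individual rationality and $x\in C_h(Y_h\cup\{x\})$ for blocking. A mechanism $\phi^0$ satisfying \eqref{opt} still exists \citep{hm}.

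The truncation step is unchanged. It gives $M_d=\emptyset$ and $z\notin C_h(M_h\cup\{z\})$ for $z\in U$ and $h=z_H$. In the best case $M$ is empty, so by substitutability no individually rational allocation contains such a $z$. In the worst case, suppose that $z=Z_d\in U$, and put $S=M_h\cup\{z\}$, so that $Z_h\subseteq S$. If $C_h(S)\subseteq Z_h$, then $C_h(S)=C_h(Z_h)=Z_h$ contains $z$, which is false. So there is an $m\in C_h(S)\setminus Z_h$. Its doctor accepts only $m$ and is unmatched in $Z$, and $m\in C_h(Z_h\cup\{m\})$ by substitutability. Thus $m$ blocks $Z$, a contradiction.

The counterexample for $q>0$ is itself such a market. Theorem \ref{main} therefore holds on any class of these markets that includes the one-to-one markets and on which $\phi^q$ is defined.
\end{remark}

We close by comparing this proof with the route through strategy-proofness. There the reports of the other doctors must stay fixed. A doctor displaced by $d$ may then move to another hospital and displace someone else, and a further argument has to control this chain. \citet{hm} use the rural hospitals theorem, which rests on the law of aggregate demand. The definition of NOM lets us choose the other reports, and under $Q_{-d}$ the first displaced doctor has nowhere to go. The chain and the counting argument both disappear. This is why Remark \ref{many} needs only substitutability, an assumption under which DA need not be strategy-proof.

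\end{document}
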